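# Coherent Realization of L-graphs under Logical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed acyclic l-graph describes cs-independence statements by its arrows and logical constraints by its boxes. L-separation discards the statements that a box contradicts, but the remaining ones may still be jointly incoherent. We ask when, for given constraints on finitely many finite variables, some coherent conditional probability has all the l-graphs with the corresponding boxes as I-maps.

For events, such a probability exists for all the systems of constraints of a given type exactly when the type is Horn, dual Horn, bijunctive or affine. On any finite domain, for types which include the constants, a strictly positive one always exists exactly when the type has a Mal'cev polymorphism. If only the boxes are prescribed, and none contains another, one always exists exactly when the boxes are the edges of a trivially perfect graph. In the strictly positive case we classify all families of boxes.

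**Keywords**

conditional independence models, logical constraints, l-graphs, I-map, zero probabilities, polymorphisms

## 1 Introduction

Stochastic independence presupposes logical independence, if zero probabilities are treated with care. This is one of the motivations for cs-independence, defined for coherent conditional probabilities by Coletti and Scozzafava [6] and extended to conditional statements by Vantaggi [16]. To represent it, Vantaggi introduced *l-graphs*, in which boxes mark the variables tied by a logical constraint, together with the L-separation criterion [17]. In [18] she starts from an independence model and builds l-graphs which are I-maps for it.

In this paper we go in the opposite direction. Suppose that the logical constraints are given, their boxes are drawn, and some arrows are chosen. *Is the resulting l-graph an I-map for any coherent conditional probability?* Without boxes the uniform distribution settles the matter. With boxes the answer can be negative, already for three events (Example 1). It can also be positive only thanks to zero probabilities (Example 2), or only thanks to the lack of symmetry (Example 3).

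Some related facts are classical. Logically independent algebras carry a product measure (Marczewski [12]). Logical independence statements involving all the variables hold stochastically under the uniform distribution on the possible configurations (Lee [11]). On the other hand, Abramsky [1] showed that a relation satisfying certain overlapping statements need not be the support of a probability satisfying them; see also [2]. The closest classification known to us is that of counting constraint satisfaction problems by Bulatov [4] and by Dyer and Richerby [7]. The "strong balance" condition of [7] asks, essentially, that the *uniform* distribution turn logical independence into stochastic independence, and it is strictly stronger than having a Mal'cev polymorphism. We know of no corresponding classification for arbitrary strictly positive probabilities, or for coherent conditional ones.

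In Section 4 we prescribe the *type* of the constraints. For strictly positive probabilities, and types including the constants, the dividing line is precisely the Mal'cev condition (Theorem 2). For coherent conditional probabilities on events it is the line which Schaefer [15] found for the satisfiability problem (Theorem 3). In the favourable cases a single probability makes *every* logical independence statement stochastic.

In Section 5 we prescribe the *boxes*. We classify the families of non-nested boxes which are always realizable (Theorem 4), and all the families which are always realizable without zero probabilities (Theorem 5). The obstructions used there are guessing games, similar in spirit to those studied for non-signalling correlations [3].

## 2 Independence under logical constraints

Let $(X_v)_{v\in V}$ be a finite family of finite variables. The logical constraints determine its *range* $R$, a nonempty set of tuples which we identify with the sure event. We write $R_T$ for the projection of $R$ on $T\subseteq V$. An assignment $x_T\in\prod_{v\in T}R_v$ is *possible* if it belongs to $R_T$, and $x_T$ also denotes the event $(X_T=x_T)$. Conjunction is written as juxtaposition, and $U,W,S$ are disjoint subsets of $V$, with $U$ and $W$ nonempty.

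A *conditional probability* assigns to each nonempty $K\subseteq R$ a probability $P(\cdot|K)$, with $P(K|K)=1$ and $P(AB|K)=P(A|K)P(B|AK)$ whenever $AK\ne\emptyset$. The coherent assessments are the restrictions of such functions, so we consider only the latter. We call $P$ *strictly positive* if $P(x|R)>0$ for all $x\in R$.

Equivalently [6], $P$ is given by an *agreeing class* $P_0,\dots,P_k$ of probabilities whose supports partition $R$. One has $P(\cdot|K)=P_\alpha(\cdot|K)$ for the least $\alpha$ with $P_\alpha(K)>0$. This $\alpha$ is the *zero-layer* $\circ(K)$, and one puts $\circ(\emptyset)=\infty$ and $\circ(A|K)=\circ(AK)-\circ(K)$. In particular, every linear order on $R$ *induces* a conditional probability, under which $P(\cdot|K)$ is concentrated on the first element of $K$.

**Definition 1** [16, 18] *Let $A,B,C$ be events such that the four events $A^*C$, $B^*C$ are possible, where the star stands for an event or its negation. Then $A\perp\!\!\!\perp_{cs}B|C$ if*

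*(i) $P(A|BC)=P(A|B^cC)$;*

*(ii) $\circ(A^*|BC)=\circ(A^*|B^cC)$ for both choices of $A^*$, in some class agreeing with the restriction of $P$ to the conditional events $A^*|B^*C$ and $B^*|A^*C$.*

*The statement $(U,W|S)$ belongs to the cs-independence model $\mathcal M_P$ if this holds for all the triples $A=x_U$, $B=x_W$, $C=x_S$ of the above kind.*

Thus nothing is required when $C$ decides $A$ or $B$, as in Example 1 of [18]. We use (ii) only through the following result. Two probabilities have the same *kind* if both are $0$, both are $1$, or both lie in $(0,1)$.

**Theorem 1** ([16]; [18, Theorem 2]) *Suppose that the four events $A^*B^*C$ are possible and that (i) holds, with common value $p$. Then $A\perp\!\!\!\perp_{cs}B|C$ iff one of the following holds:*

- *$0<p<1$;*
- *$p=0$, and $P(B|C)$ and $P(B|AC)$ have the same kind;*
- *$p=1$, and $P(B|C)$ and $P(B|A^cC)$ have the same kind.*

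**Definition 2** *The statement $(U,W|S)$ holds* logically *if $(x_U,x_W,x_S)$ is possible whenever $(x_U,x_S)$ and $(x_W,x_S)$ are possible. A set $B\subseteq V$ is a* logical component *if some impossible assignment $x_B$ has all its proper restrictions possible. The family of logical components is denoted by $\mathcal B(R)$.*

Components have at least two elements, and those contained in $T$ depend only on $R_T$.

**Lemma 1** *(a) If no component contained in $U\cup W\cup S$ meets both $U$ and $W$, then $(U,W|S)$ holds logically.*

*(b) Let $R$ be defined by constraints, each on a set of variables called its scope. Suppose that every assignment $x_T$ satisfying the constraints with scope inside $T$ is possible. Then every component is a scope.*

*Proof:* (a) If $(x_U,x_S)$ and $(x_W,x_S)$ are possible and their conjunction is not, a minimal impossible restriction of the conjunction gives a component meeting both $U$ and $W$.

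(b) A minimal impossible $x_B$ violates a constraint with scope inside $B$. By minimality this scope is $B$. □

**Lemma 2** *(a) If $(U,W|S)\in\mathcal M_P$, then for all $x_U$ and all possible $(x_W,x_S)$*

$$P(x_U|x_W,x_S)=P(x_U|x_S).\tag{1}$$

*(b) If $(U,W|S)$ holds logically, and (1) holds both as written and with $U$ and $W$ exchanged, then $(U,W|S)\in\mathcal M_P$.*

*Proof:* Put $A=x_U$, $B=x_W$, $C=x_S$. We may assume that $C$ decides neither $A$ nor $B$.

(a) The number $P(A|C)$ is a convex combination of the two equal numbers in (i).

(b) The four events $A^*B^*C$ are possible. Averaging (1) and its exchanged form gives $P(A|B^*C)=P(A|C)$ and $P(B|A^*C)=P(B|C)$. Hence Theorem 1 applies. □

For strictly positive $P$, condition (1) is classic conditional independence, which is symmetric.

## 3 L-graphs and their realization

A directed acyclic *l-graph* $G=(V,E,\mathcal B)$ is a directed acyclic graph together with a family $\mathcal B$ of sets of vertices, the *boxes*. A path $u_1,\dots,u_n$ is *blocked* by $S$ if it has an inner vertex $u_i$ such that either

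- $u_i\to u_{i-1}$ and $u_i\in S$, or
- $u_{i-1}\to u_i\leftarrow u_{i+1}$, and neither $u_i$ nor any of its descendants is in $S$.

**Definition 3** [17, 18] *The statement $(U,W|S)$ belongs to $\mathcal M_G$ (L-separation) if every path from $U$ to $W$ is blocked by $S$, and no box contained in $U\cup W\cup S$ meets both $U$ and $W$. The l-graph $G$ is an I-map for $\mathcal M_P$ if $\mathcal M_G\subseteq\mathcal M_P$.*

The l-graphs associated with a range $R$ are those with $\mathcal B=\mathcal B(R)$. Among them, the l-graph without arrows $G_R=(V,\emptyset,\mathcal B(R))$ represents every statement represented by any other.

**Definition 4** *A range $R$ is* realizable *if $G_R$ is an I-map for some $\mathcal M_P$. It is* positively realizable *if $P$ can be chosen strictly positive. We say that $P$* lifts *$R$ if $\mathcal M_P$ contains all the statements which hold logically.*

So $R$ is realizable iff every choice of arrows gives a coherent set of statements. By Lemma 1(a), a range lifted by some $P$ is realizable.

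**Example 1.** Let $A_1,A_2,A_3$ be subject only to the constraint that they are neither all true nor all false. The only box is $\{1,2,3\}$, so $G_R$ asserts pairwise independence. Suppose that $P$ realizes it, and put $p_i=P(A_i)$. By (1) and inclusion–exclusion,

$$0=P(A_1A_2A_3)+P(A_1^cA_2^cA_3^c)=p_1p_2p_3+(1-p_1)(1-p_2)(1-p_3).$$

Hence $p_i=0$ and $p_j=1$ for some $i\neq j$. Let $k$ be the third index. From $P(A_j|A_i)=1$ the constraint gives $p_k=P(A_k|A_i)=0$. From $P(A_i|A_j^c)=0$ it gives $p_k=P(A_k|A_j^c)=1$. Therefore $R$ is not realizable.

**Example 2.** Let $X_1,X_2,X_3$ take values in $\{1,2,3\}$, with $X_1\ne X_2$ and $X_2\ne X_3$. The boxes are $\{1,2\}$ and $\{2,3\}$, and $G_R$ represents $(1,3|\emptyset)$ and $(1,3|2)$. Theorem 4 will show that $R$ is realizable.

Suppose that a strictly positive $P$ realizes it. Put $m_{ab}=P(X_1=a,X_3=b)$ and $m'_{ab}=P(X_1=a,X_2=3,X_3=b)$. Both matrices have rank one, and $\{X_1,X_3\}=\{1,2\}$ forces $X_2=3$. We get the contradiction

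$$m_{11}m_{22}=m_{12}m_{21}=m'_{12}m'_{21}=m'_{11}m'_{22}<m_{11}m_{22}.$$

So these constraints force some possible event to have zero probability.

**Example 3.** Let $X_1$ be a nonempty proper subset of $\{a,b,c\}$, let $X_2\in\{a,b,c\}$, and let $X_3$ be the indicator of $(X_2\in X_1)$. Let $X_4$ be a binary variable subject to no constraint. The only box is $\{1,2,3\}$. With the arrows $2\to3$, $2\to4$, $3\to4$, $4\to1$ we get $\mathcal M_G=\{(1,2|4),(1,3|4)\}$.

List the six values of $X_1$, and let $P_\alpha$ be uniform on the tuples having the $\alpha$-th value. Given $(x_2,x_4)$ or $(x_3,x_4)$, the variable $X_1$ takes its first value with probability one. The other probabilities compared in Theorem 1 all equal $1/3$ or $2/3$. Hence $G$ is an I-map for $\mathcal M_P$.

However, $G$ is not an I-map for any *symmetric* cs-independence model. Indeed, $(2,1|4)$ and $(3,1|4)$ would give $P(X_2\in K|x_4)=P(X_3=1|x_4)$ for all six sets $K$. The singletons then force this number to be $1/3$, and the pairs force it to be $2/3$.

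## 4 Constraints of a prescribed type

A type of constraints, or *language*, is a finite set $\Gamma$ of relations on a finite set $D$. A *$\Gamma$-range* is a nonempty set of tuples defined by finitely many conditions $(X_{v_1},\dots,X_{v_r})\in\rho$, with $\rho\in\Gamma$. The language *includes the constants* if it contains all the singletons of $D$.

A *polymorphism* of $\Gamma$ is an operation $D^k\to D$ under which, acting coordinatewise, every relation of $\Gamma$ is closed. Every $\Gamma$-range is then closed under it too. We also use the standard fact [10] that the set of $k$-ary polymorphisms is itself a $\Gamma$-range, with $V=D^k$.

### 4.1 Strictly positive probabilities

A ternary operation $m$ is *Mal'cev* if $m(x,y,y)=m(y,y,x)=x$ for all $x,y$.

**Theorem 2** *For a language $\Gamma$ including the constants, the following are equivalent:*

*(a) every $\Gamma$-range is positively realizable;*

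*(b) every $\Gamma$-range is lifted by a strictly positive probability;*

*(c) $\Gamma$ has a Mal'cev polymorphism.*

*The implication from (c) to (b) does not require the constants.*

*Proof:* We already know that (b) implies (a).

*(c) implies (b).* Let $R$ be closed under a Mal'cev operation $m$. Consider the lattice of the congruences of $(R,m)$, that is, of the equivalence relations on $R$ compatible with $m$. Denote its least and greatest elements by $0$ and $1$, and the $\alpha$-class of $x$ by $[x]_\alpha$. If $x\,\alpha\,y\,\beta\,z$, then $x\,\beta\,m(x,y,z)\,\alpha\,z$. So, as is well known, $\alpha\vee\beta=\alpha\circ\beta$ and the lattice is modular.

For $\alpha\le\beta$, let $n_x(\alpha,\beta)$ be the number of $\alpha$-classes contained in $[x]_\beta$. For arbitrary $\alpha$ and $\beta$ we have

$$n_x(\alpha\wedge\beta,\alpha)=n_x(\beta,\alpha\vee\beta).\tag{2}$$

In fact, the map $[y]_{\alpha\wedge\beta}\mapsto[y]_\beta$, for $y\in[x]_\alpha$, is injective. It reaches every $\beta$-class in $[x]_{\alpha\vee\beta}$, because $\alpha\vee\beta=\alpha\circ\beta$.

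For $\alpha\le\beta$, take a maximal chain $\alpha=\theta_0<\dots<\theta_k=\beta$ and put

$$d_x(\alpha,\beta)=\prod_{i=1}^k n_x(\theta_{i-1},\theta_i).$$

This number does not depend on the chain. The proof is the Jordan–Hölder induction on the size of the interval. Let $\gamma$ and $\gamma'$ be the elements preceding $\beta$ in two chains. If they coincide, the induction hypothesis applies directly. Otherwise $\gamma\vee\gamma'=\beta$, and by modularity both cover $\delta=\gamma\wedge\gamma'$. By induction the two products are

$$d_x(\alpha,\delta)\,n_x(\delta,\gamma)\,n_x(\gamma,\beta)\quad\text{and}\quad d_x(\alpha,\delta)\,n_x(\delta,\gamma')\,n_x(\gamma',\beta),$$

and they are equal by (2).

Next, for arbitrary $\alpha$ and $\beta$,

$$d_x(\alpha\wedge\beta,\alpha)=d_x(\beta,\alpha\vee\beta).\tag{3}$$

Indeed, by modularity $\theta\mapsto\theta\vee\beta$ is an isomorphism between the two intervals. For $\theta'<\theta$ in the first one we have $\theta\wedge(\theta'\vee\beta)=\theta'$. So (2) gives $n_x(\theta',\theta)=n_x(\theta'\vee\beta,\theta\vee\beta)$, and (3) follows.

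Now put $P(x)=1/d_x(0,1)$. Along any maximal chain from $1$ down to $0$, this is the result of starting with mass one and dividing the mass of each class equally among the classes of the next congruence. Hence $P$ is a strictly positive probability. Choosing a chain through $\alpha\le\beta$, we see that $P([x]_\alpha\,|\,[x]_\beta)=1/d_x(\alpha,\beta)$.

For each $T\subseteq V$, agreement on $T$ is a congruence $\theta_T$. Let $(U,W|S)$ hold logically, and put $\alpha=\theta_{W\cup S}$ and $\beta=\theta_{U\cup S}$. Then $\alpha\vee\beta=\theta_S$, so for every $x\in R$ equation (3) gives

$$P(x_U|x_W,x_S)=1/d_x(\alpha\wedge\beta,\alpha)=1/d_x(\beta,\alpha\vee\beta)=P(x_U|x_S).$$

In the remaining instances of (1) both sides vanish. By Lemma 2(b), $P$ lifts $R$.

*(a) implies (c).* Suppose that $\Gamma$ has no Mal'cev polymorphism. Then there are $a,b,c,d\in D$ such that no ternary polymorphism $t$ satisfies both $t(a,b,b)=a$ and $t(c,c,d)=d$. This local-to-global principle is known (see [8]), and we recall the argument.

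Suppose there are no such elements. We show by induction on $|\Pi|+|\Pi'|$ that, for nonempty $\Pi,\Pi'\subseteq D^2$, some polymorphism satisfies the first equation for all $(a,b)\in\Pi$ and the second for all $(c,d)\in\Pi'$. By symmetry we may assume $|\Pi|\geq2$. Pick $(a,b)\in\Pi$. Take $t$ which works for $\Pi\setminus\{(a,b)\}$ and $\Pi'$, and $s$ which works for $\{(a,t(a,b,b))\}$ and $\Pi'$. All polymorphisms are idempotent, since $\Gamma$ includes the constants. Hence $s(x,t(x,y,y),t(x,y,z))$ works for $\Pi$ and $\Pi'$. Taking $\Pi=\Pi'=D^2$ gives a Mal'cev polymorphism, a contradiction.

Fix such $a,b,c,d$, and let $\rho$ be the set of the pairs $(t(a,b,b),t(c,c,d))$, where $t$ is a ternary polymorphism. It contains $(a,c)$, $(b,c)$ and $(b,d)$, but not $(a,d)$. In particular $a\ne b$, so $\rho$ is the projection of a $\Gamma$-range on two distinct variables.

Put $J=\{y:(a,y)\in\rho\}\cup\{*\}$, where $*$ is a new index. Consider variables $Y$ and $X_j$, for $j\in J$, subject to

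$$(X_j,c)\in\rho,\qquad (X_j,Y)\in\rho\qquad(j\in J).$$

Using the constant $c$ and auxiliary variables, we obtain a $\Gamma$-range $R$ whose projection on these variables is described by the displayed conditions. Every assignment to the $X_j$ alone is possible, since we can take $Y=c$. An assignment including $Y$ is possible iff each of its pairs $(x_j,y)$ is possible. So no component among these variables contains two of the $X_j$.

Suppose that a strictly positive $P$ realizes $R$. Then the $X_j$ are mutually independent, both unconditionally and given $Y$. Writing $g_j$ and $g_{j,y}$ for the distributions of $X_j$ and of $X_j$ given $Y=y$, we have

$$\bigotimes_{j\in J}g_j=\sum_y P(Y=y)\bigotimes_{j\in J}g_{j,y}.\tag{4}$$

Define linear functionals $\lambda_j(g)=g(b)-\kappa_jg(a)$. Choose the numbers $\kappa_j$ so that $\lambda_*(g_*)=0$ and $\lambda_j(g_{j,j})=0$ for $j\ne*$. This can be done because $g_*(a)>0$ and $g_{j,j}(a)>0$.

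Apply $\bigotimes_j\lambda_j$ to (4). The left side vanishes, and so does every term with $(a,y)\in\rho$. For any other $y$ we have $g_{j,y}(a)=0$, so the term becomes $P(Y=y)\prod_jg_{j,y}(b)\ge0$. For $y=d$ it is strictly positive, a contradiction. □

### 4.2 Events

Let now $D=\{0,1\}$. A language is *Horn*, *dual Horn*, *bijunctive* or *affine* if it has as a polymorphism, respectively, $\wedge$, $\vee$, the ternary majority, or $x+y+z \pmod 2$. Equivalently, its relations are described by Horn clauses, by dual Horn clauses, by clauses of length at most two, or by linear equations. For languages including the constants, satisfiability is polynomial in these four cases and NP-complete otherwise [15].

**Theorem 3** *For any language $\Gamma$ on $\{0,1\}$, the following are equivalent:*

*(a) every $\Gamma$-range is realizable;*

*(b) every $\Gamma$-range is lifted by some conditional probability;*

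*(c) $\Gamma$ is Horn, dual Horn, bijunctive or affine.*

*Proof:* Again (b) implies (a).

*(c) implies (b).* The affine case follows from Theorem 2. In the other cases, a $\Gamma$-range $R$ is closed under a binary operation $\sqcap$ which acts on each coordinate either as $\wedge$ or as $\vee$. In the bijunctive case this is the familiar renaming: fix $z\in R$, and let $x\sqcap y$ be the majority of $x,y,z$.

Thus $(R,\sqcap)$ is a semilattice. Extend its order to a linear one, and let $P$ be the induced conditional probability. Each possible event $x_T$ is closed under $\sqcap$, so its first element is the meet of all its elements. Hence, given $x_T$, the vector $X_U$ equals with probability one the meet of the assignments $x_U$ compatible with $x_T$.

If $(U,W|S)$ holds logically, the assignments $x_U$ compatible with a possible $(x_W,x_S)$ are those compatible with $x_S$. This gives (1), and likewise with $U$ and $W$ exchanged. By Lemma 2(b), $P$ lifts $R$.

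*(a) implies (c).* By Post's classification [14], a Boolean language having none of the four operations as a polymorphism has only polymorphisms depending on at most one argument. These are constants, projections and negated projections, and they all preserve

$$N=\{0,1\}^3\setminus\{(0,0,1),(1,1,0)\}.$$

Write $N$ as a matrix with six rows and three distinct columns $c_1,c_2,c_3\in\{0,1\}^6$. Let $R$ be the $\Gamma$-range of the 6-ary polymorphisms. Its projection on the variables $c_1,c_2,c_3$ is contained in $N$. It equals $N$, because the six projections are polymorphisms. So the events $(X_{c_1}=1)$, $(X_{c_2}=1)$, $(X_{c_3}=0)$ are constrained exactly as in Example 1, and $G_R$ asserts their pairwise independence. Hence $R$ is not realizable. □

The agreement with tractability does not extend to three values.

**Example 4.** Let $X_1,X_2,X_3\in\{0,1\}$ and $Z_1,Z_2,Z_3\in\{0,\infty\}$, with at most one $Z_i$ equal to $0$. Impose that

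- $Z_1=0$ implies $X_1=X_2=X_3$;
- $Z_2=0$ implies $X_1\ne X_2$;
- $Z_3=0$ implies $X_1+X_2+X_3\le1$.

The range $R$ is closed under the ternary operation which is the majority on $\{0,1\}$ and gives $\infty$ as soon as one argument is $\infty$. This operation is idempotent and symmetric. By [5, 19], satisfiability is therefore polynomial for the language formed by $R$ and the constants.

Each $X_j$ is logically independent of each $Z_i$, so a realization would have $P(X_j=1|Z_i=0)=p_j$ for all $i$. The first two conditions give $p_1=p_2=p_3=1/2$, which contradicts the third. So $R$ is not realizable.

## 5 Constraints with prescribed boxes

An l-graph shows where the constraints are, and not what they say. Let $\mathcal B$ be a family of subsets of $V$, each with at least two elements.

**Definition 5** *The family $\mathcal B$ is* safe *if every finite range $R$ with $\mathcal B(R)=\mathcal B$ is realizable. It is* positively safe *if every such range is positively realizable.*

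Let $H$ be the undirected graph on $V$ whose edges are the boxes with two elements. Recall that $H$ is *trivially perfect* [9] if it has no induced path and no induced cycle on four vertices.

**Theorem 4** *Suppose that no box of $\mathcal B$ contains another. Then $\mathcal B$ is safe iff every box has two elements and $H$ is trivially perfect.*

**Theorem 5** *An arbitrary family $\mathcal B$ is positively safe iff*

*(i) $H$ is trivially perfect;*

*(ii) every box induces a connected subgraph of $H$;*

*(iii) the vertex set of every induced path on three vertices is a box.*

In particular, boxes with two elements are positively safe only when $H$ is a disjoint union of cliques. With zero probabilities, all trivially perfect graphs become available.

### 5.1 Obstructions

First we build a range $R^{\mathcal B}$ whose components are exactly the boxes. The variable at $v$ consists of one bit $y_{v,B}$ for each box $B\ni v$. For each box $B$, the bits $y_{v,B}$ with $v\in B$ must not all equal $1$. Lemma 1(b) applies, since missing bits can be set to $0$. Moreover, the assignment on $B$ with $y_{v,B}=1$ and all other bits $0$ is minimal impossible. So $\mathcal B(R^{\mathcal B})=\mathcal B$.

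In a product $R'\times R''$ of two ranges on $V$, the variable at $v$ is the pair of the two coordinates at $v$. An assignment is possible iff both its parts are possible, so $\mathcal B(R'\times R'')=\mathcal B(R')\cup\mathcal B(R'')$. In the constructions below, the variables which are not mentioned are constant.

**Lemma 3** *Let $\mathcal B$ be safe and $\mathcal B(R')\subseteq\mathcal B$. Then to each possible assignment $x_T$ of $R'$ there corresponds a probability $Q(\cdot|x_T)$ on $R'$, concentrated on $x_T$, such that*

$$Q(x_u|x_w,x_S)=Q(x_u|x_S)$$

*whenever no box $B$ satisfies $\{u,w\}\subseteq B\subseteq S\cup\{u,w\}$.*

*Proof:* Let $P$ realize $R'\times R^{\mathcal B}$. Let $Q(\cdot|x_T)$ be the distribution of the first factor, given $x_T$ and given that all the bits at the vertices of $T$ are $0$. Then apply (1). □

**Lemma 4** *If $\mathcal B$ is safe, every box induces a connected subgraph of $H$.*

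*Proof:* Let $B$ be a box and $\emptyset\ne T\subsetneq B$. We claim that there is $u\in B\setminus T$ with the following property: for each $w\in T$, some box $B'$ satisfies $\{u,w\}\subseteq B'\subseteq T\cup\{u\}$.

Let the variables in $B$ take values in $\mathbb Z_k$, where $k=|B|$. Define $R'$ by requiring that $X_u=\sum_{w\in T}X_w$ for at least one $u\in B\setminus T$. Every assignment omitting a vertex of $B$ is possible, so Lemma 3 applies. Put

$$q_u(x_T)=Q\Big(X_u=\sum_{w\in T}x_w\,\Big|\,x_T\Big).$$

Then $\sum_{u\in B\setminus T}q_u(x_T)\ge1$ for every $x_T$. If the claim fails, then for each $u$ there is $w\in T$ such that the distribution of $X_u$ under $Q(\cdot|x_T)$ does not depend on $x_w$. So each $q_u$ has average $1/k$ over $x_T$. Since $|B\setminus T|<k$, this is a contradiction.

Taking $T=\{w\}$, we see that each vertex of a box has a neighbour in that box. Suppose now that $w$ and $w'$ lie in different connected components of the subgraph induced by $B$. Then $B\ne\{w,w'\}$, and we can take $T=\{w,w'\}$. The vertex $u$ given by the claim is not adjacent to one of the two, say $w$. Hence $\{u,w,w'\}$ is a box, and $w$ has no neighbour in it. This is a contradiction. □

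**Lemma 5** *Let $\mathcal B$ be safe. Let $w,v,u,w'$ be distinct vertices such that $wv$, $vu$, $uw'$ are edges of $H$, while $wu$ and $vw'$ are not. Then $\{u,w,w'\}$ or $\{v,w,w'\}$ is a box.*

*Proof:* Let $X_w,X_{w'}\in\mathbb Z_3$, and let $X_v=(A,G)$ and $X_u=(A',G')$ take values in $\mathbb Z_3^2$. Define $R'$ by three constraints, with scopes $wv$, $uw'$ and $vu$:

$$A=X_w,\qquad A'=X_{w'},\qquad (G=A'\ \text{ or }\ G'=A).$$

A partial assignment violating none of them can be completed. First give values to $w$ and $w'$, if missing, in accordance with the first two constraints. Then put $X_v=(X_w,X_{w'})$ if $v$ is missing, and $X_u=(X_{w'},X_w)$ if $u$ is missing. So $\mathcal B(R')\subseteq\mathcal B$ by Lemma 1(b).

Write $Q_{ab}$ for $Q(\cdot|X_w=a,X_{w'}=b)$. Then $Q_{ab}(G=b)+Q_{ab}(G'=a)\ge1$ for all $a,b$. If neither triple is a box, Lemma 3 shows that the distribution of $G$ does not depend on $b$, and that of $G'$ does not depend on $a$. Averaging over $a$ and $b$ gives $2/3\ge1$. □

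*Proof of necessity in Theorem 4:* By Lemma 4 every box contains an edge. Since boxes are not nested, every box is an edge. Lemma 5 then excludes induced paths and cycles on four vertices. □

*Proof of necessity in Theorem 5:* Condition (ii) follows from Lemma 4.

For (iii), let $u,v,w$ be an induced path with middle vertex $v$, and suppose that $\{u,v,w\}$ is not a box. We adapt Example 2. Give every vertex its bits from $R^{\mathcal B}$, with their constraints. In addition, give $u$ and $w$ a colour in $\{1,2,3\}$, and give $v$ a colour in $\{0,1,2,3\}$. We require that:

- if $v$ has colour $0$, then $u$ and $w$ have colour $1$;
- if $v$ has a nonzero colour, then $u$ and $w$ have colours different from it, and all the bits at $v$ are $0$.

The condition on the bits at $v$ only restricts the set of values of $X_v$. The others are constraints with scopes $uv$ and $vw$.

Lemma 1(b) applies. We set missing bits to $0$, give a missing $v$ a nonzero colour not used at $u$ and $w$, and then colour $u$ and $w$ if needed. Each box $B$ is a component, as shown by the same bits as before, with colours $1,0,1$ at those of $u,v,w$ which lie in $B$. So the resulting range $R$ has $\mathcal B(R)=\mathcal B$.

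The l-graph $G_R$ represents $(u,w|\emptyset)$ and $(u,w|v)$. Exactly one value of $X_v$ has colour $3$, and this value is forced when the colours of $u$ and $w$ are $1$ and $2$, in either order. Hence the computation of Example 2 applies to the colours, and $R$ is not positively realizable.

For (i), consider first an induced path $w,v,u,w'$. The two triples of Lemma 5 are disconnected, so by (ii) they are not boxes. This contradicts that lemma.

Consider then an induced cycle $w,v,u,w'$. By (iii), both $\{w,v,u\}$ and $\{w',v,u\}$ are boxes. Let the four variables take values in $\mathbb Z_3$, and define $R'$ by

$$X_w=X_{w'},\qquad X_w\in\{X_u,X_v\},\qquad X_{w'}\in\{X_u,X_v\}.$$

A partial assignment violating none of these can be completed. If $w$ or $w'$ has a value, we give that value to all the missing vertices. Otherwise we complete $u$ and $v$ arbitrarily and copy $X_u$ to $w$ and $w'$. So $\mathcal B(R')\subseteq\mathcal B$.

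Let $P$ be a strictly positive realization of $R'\times R^{\mathcal B}$. It satisfies $(u,w|\emptyset)$ and $(v,w'|\emptyset)$. Thus, in the first factor, for each $a\in\mathbb Z_3$,

$$1\le P(X_u=a|X_w=a)+P(X_v=a|X_{w'}=a)=P(X_u=a)+P(X_v=a).$$

Summing over $a$ gives $3\le2$, a contradiction. □

### 5.2 Constructions

Let $H$ be trivially perfect, and let $N[v]$ consist of $v$ and its neighbours. If $u$ and $v$ are adjacent, then $N[u]$ and $N[v]$ are nested. Otherwise, vertices $w\in N[v]\setminus N[u]$ and $w'\in N[u]\setminus N[v]$ would give an induced path or cycle $w,v,u,w'$.

Order the vertices by nondecreasing degree, and let $A(u)$ consist of $u$ and its earlier neighbours. Then

$$v\in A(u)\ \Longrightarrow\ N[v]\subseteq N[u]\ \text{ and }\ A(v)\subseteq A(u).\tag{5}$$

*Proof of sufficiency in Theorem 4:* Let $\mathcal B(R)=\mathcal B$. Order each $R_v$ arbitrarily, and order $R$ lexicographically according to the order of the vertices. Let $P$ be the induced conditional probability.

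The first element $f(x_T)$ of a possible event $x_T$ is found by visiting the vertices outside $T$ in order, and giving each the least value which keeps the assignment possible. All the components are edges. Hence the value given to $u$ depends only on the values at its neighbours in $T$ and at its earlier neighbours. By induction and (5), $f(x_T)_u$ depends only on the set $T\cap N[u]$ and on the values of $x_T$ there.

If $G_R$ represents $(U,W|S)$, no edge joins $U$ and $W$. So $f(x_W,x_S)$ and $f(x_S)$ agree on $U$, which is (1). The same holds with $U$ and $W$ exchanged. By Lemmas 1(a) and 2(b), the statement belongs to $\mathcal M_P$. □

*Proof of sufficiency in Theorem 5:* If $T$ induces a connected subgraph and $t$ is its last vertex, then $T\subseteq A(t)$. Indeed, by (5) the set $T\cap A(t)$ contains all the neighbours in $T$ of its elements.

Let $\mathcal B(R)=\mathcal B$. Draw the variables in order, each uniformly among the values which keep the assignment possible. This defines a strictly positive $P$. A value of $X_v$ can be excluded only through a box whose last vertex is $v$, and by (ii) such a box lies in $A(v)$. So we can write $X_v$ as a function of $X_{A(v)\setminus\{v\}}$ and of a variable $\xi_v$, where the $\xi_v$ are mutually independent. By (5), $X_v$ is then a function of $\xi_{A(v)}$.

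What remains is the known equivalence between these undirected graphs, read as graphs of marginal independence, and directed ones (cf. [13]). Let $G_R$ represent $(U,W|S)$, and consider the connected components of the subgraph induced by $U\cup W\cup S$.

Suppose that one of them, with last vertex $t$, contains both $u\in U$ and $w\in W$. Then $u$ and $w$ are not adjacent, so $u,t,w$ is an induced path. By (iii) it is a box, contrary to Definition 3. Hence no connected component meets both $U$ and $W$.

The variables in a connected component with last vertex $t$ are functions of $\xi_{A(t)}$. For two different components, with last vertices $t$ and $t'$, the sets $A(t)$ and $A(t')$ are disjoint: a common vertex $v$ would give $t'\in N[v]\subseteq N[t]$. Therefore the vectors corresponding to the connected components are mutually independent. It follows that $X_U$ and $X_W$ are independent given $X_S$, and Lemmas 1(a) and 2(b) conclude the proof. □

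## 6 Conclusions

The boxes of an l-graph ensure that each represented statement is logically admissible. They do not ensure that the statements are jointly coherent, and we have given four exact conditions under which they always are.

With strictly positive probabilities, the condition is a Mal'cev polymorphism for languages including the constants, and conditions (i)–(iii) of Theorem 5 for families of boxes. With coherent conditional probabilities, it is Schaefer's condition for languages on events, and trivial perfection for non-nested boxes. In both settings zero probabilities strictly enlarge what can be realized.

Two cases with zero probabilities remain open. For languages on three or more values, Example 4 shows that tractability is not sufficient. For nested boxes, Lemmas 4 and 5 give necessary conditions, while Theorem 5 gives sufficient ones. Moreover, our theorems concern all the choices of arrows at once; Example 3 shows that, for a fixed set of arrows, the answer can depend on the asymmetry of L-separation.
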